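# How Many Iterates Must a Parameter-Free Method Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that does not know the comparator's norm pays a factor $\sqrt{\ln\rho}$ in regret, where $\rho$ measures the uncertainty in that norm. The step size tuner of Carmon and Hinder avoids this factor in offline optimization, and it throws most of its iterates away. We ask how many iterates need to go. For a learner that faces adversarial gradients and may discard $k$ of its $T$ rounds in hindsight, we determine the minimax regret, with the sharp leading constant in the tradeoff. Discarding $\sqrt T$ rounds already makes the factor double-logarithmic, and the factor disappears at the sharp threshold $k=\sqrt{T\ln\ln\rho}$. In contrast, on a population objective seen through noisy gradients, a double-logarithmic factor requires discarding $T/\mathrm{poly}(\ln\ln\rho)$ rounds.

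## 1 Introduction

When gradients have norm at most 1, tuned gradient descent has regret $\|u\|\sqrt T$ against a comparator $u$. The tuning requires knowing $\|u\|$, and parameter-free online learning removes this requirement at a price. Suppose we want regret at most $\varepsilon+M\|u\|$ for every $\|u\|\le D$, and write $\rho=D/\varepsilon$. In the range of $\rho$ considered here, the best possible coefficient is [14, 17, 19]
$$M=\Theta\big(\sqrt{T\ln\rho}\big).\tag{1}$$

Carmon and Hinder [2] showed that optimization is not bound by (1). By bisecting over the SGD step size, they replace the logarithm with a double logarithm. Their method departs from online learning in two ways. First, its gradients come from one fixed objective. Second, it decides in hindsight which iterates to average: the output uses a single SGD run, accounting for at most a quarter of the gradient budget.

This paper isolates the second departure. We keep the gradients adversarial, let the learner strike out $k$ rounds at the end, and measure regret on the remaining rounds. Let $M_\star(k)$ be the best achievable coefficient, and let $\Gamma=k^2\ln\rho/T$. For $T\le\rho\le\exp(T^{1/3})$, every fixed $\zeta>0$ and all sufficiently large $\Gamma$, we prove
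$$\frac{(1-\zeta)T\ln\Gamma-k^2}{2k}\;\le\; M_\star(k)\;\le\;\frac{\big((1+\zeta)T\ln\Gamma-k^2\big)_+}{2k}+C_\zeta\sqrt T.\tag{2}$$
Together with (1) and monotonicity in $k$, this gives the following picture as $T\to\infty$.

| Discarded rounds $k$ | $M_\star(k)/\sqrt T$ |
|---|---|
| $O(\sqrt{T/\ln\rho})$ | $\Theta(\sqrt{\ln\rho})$ |
| $\sqrt T$ | $(\frac12+o(1))\ln\ln\rho$ |
| $c\sqrt{T\ln\ln\rho}$, fixed $c<1$ | $\big(\frac{1-c^2}{2c}+o(1)\big)\sqrt{\ln\ln\rho}$ |
| $c\sqrt{T\ln\ln\rho}$, fixed $c>1$ | $O(1)$ |

Thus a fixed objective is not needed to escape (1). The entire logarithmic penalty can be charged to a vanishing fraction of the rounds.

Both bounds hold in every dimension. Our algorithm is deterministic, makes one pass, and discards one set of rounds for all comparators. Our lower bound holds even if the set may depend on the comparator.

Noise changes the answer. If we measure the population suboptimality of the retained queries, then the wastefulness of [2] is necessary up to double-logarithmic factors (Theorem 3).

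**Paper organization.** Section 2 gives a certificate for the existence of a good set of rounds to discard. Section 3 presents an algorithm that satisfies it. Section 4 gives the matching lower bound, and Section 5 treats stochastic gradients. The appendices contain the deferred proofs.

### 1.1 Additional related work

**Selecting iterates.** DoG [10], D-Adaptation [6] and Prodigy [15] output weighted averages over a prefix chosen in hindsight, and their non-asymptotic bounds retain logarithmic factors. For stochastic first-order methods, a double-logarithmic factor is unavoidable [3], although access to entire sample functions removes it [13]. In strongly convex optimization, discarding a constant fraction of the iterates removes a different logarithm [18]. We are not aware of earlier bounds on the number of discards needed to improve (1).

**Regret on a subset of rounds.** Van Erven et al. [8] also measure regret on all but $k$ rounds. Their domain is bounded and the adversary picks the omitted rounds, so omissions increase regret. Here the learner picks them.

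**Techniques.** We use the variational formula for a sum of largest terms [16] and an argument in the style of pipage rounding [1]. Our weighting of scales resembles MetaGrad [7] and conic lifting [9]. Our side bet is related to two-expert regret tradeoffs [11, 12]. Adversaries that compare the learner's play with a threshold appear in [5].

### 1.2 Problem setup and notation

In round $t=1,\dots,T$ the learner plays $x_t\in\mathbb R^d$. The adversary sees $x_t$ and reveals $g_t$ with Euclidean norm $\|g_t\|\le1$. We write $r_t(u)=\langle g_t,x_t-u\rangle$. After round $T$ the learner selects a set $E$ of at most $k$ rounds. We define $M_\star(k)$ as the infimum of all $M\ge0$ for which some learner, given $T,k,\varepsilon,D$, always achieves
$$\sum_{t\notin E}r_t(u)\le\varepsilon+M\|u\|\quad\text{for all }\|u\|\le D.\tag{3}$$
Throughout, $1\le k\le T$ and $T\le\rho\le\exp(T^{1/3})$. We set
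$$\Lambda=\ln\rho,\qquad \Gamma=k^2\Lambda/T,\qquad \ell=\ln\Gamma.$$

**Conventions for the proofs.** The notation $O(\cdot)$ hides absolute constants only. The accuracy $\zeta$ is below a small absolute constant, and $\Gamma$ is sufficiently large in terms of $\zeta$. This makes $T$ and $\Lambda$ large as well.

The proofs of both bounds in (2) reduce to the case $k\le2\sqrt{T\ln\Lambda}$, which we assume in the lemmas and in Proposition 2. In this case, for every fixed $p$,
$$\ell\le\ln T\le\Lambda,\qquad k^2\le4T\ell,\qquad \ell^p\,\frac{\Gamma}{k}\to0,\qquad \ell^p\frac{\Lambda}{\sqrt T}\to0\tag{4}$$
as $\Gamma\to\infty$. The second bound holds because $k^2\ge T$ implies $\Lambda\le\Gamma$. The limits follow from $\Gamma/k=k\Lambda/T$ and $\Lambda\le T^{1/3}$.

## 2 A certificate for discarding rounds

Different comparators favor different discards. Against $u=0$ the learner would drop its own largest losses, whereas against a distant $u$ it would drop the comparator's largest gains. The following certificate reconciles these choices and lets us design the algorithm without reference to $E$.

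**Proposition 1.** *Let $K\in\mathbb N$ and $M\ge0$. Suppose that*
$$\sum_{t\le T}\min\{r_t(u),\theta\}\le K\theta+\varepsilon+M\|u\|\quad\text{for all }\|u\|\le D\text{ and }\theta\ge0.\tag{5}$$
*Then a single set $E$ with $|E|\le K+2$ satisfies (3) with coefficient $M+\sqrt{3K}+2$.*

### 2.1 Proof of Proposition 1

Let $\mathcal P=\{p\in[0,1]^T:\sum_tp_t\le K\}$. Linear programming duality gives
$$\min_{p\in\mathcal P}\sum_t(1-p_t)r_t(u)=\max_{\theta\ge0}\Big[\sum_t\min\{r_t(u),\theta\}-K\theta\Big].$$
The function $\sum_t(1-p_t)r_t(u)-M\|u\|$ is affine in $p$ and concave in $u$. By (5) and the minimax theorem, one $p\in\mathcal P$ makes it at most $\varepsilon$ for all $\|u\|\le D$.

To round $p$, start from $q=p$ and consider
$$P(q)=\Big\|\sum_t(q_t-p_t)g_t\Big\|^2+3\sum_tq_t(1-q_t),\qquad P(p)\le3K.$$
While $q$ has at least three fractional coordinates, pick a nonzero $e$ supported on three of them with $\sum_te_t=\sum_te_t\langle g_t,x_t\rangle=0$. Since $\|\sum_te_tg_t\|^2\le3\|e\|^2$, the function $P$ is concave along $e$. We can therefore move along $e$ or $-e$ until another coordinate becomes integral, ending with no larger value of $P$.

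At most two fractional coordinates remain. Round each to 1 if $\langle g_t,x_t\rangle\ge0$, and to 0 otherwise. The resulting set $E$ has $|E|\le K+2$ and satisfies
$$\sum_{t\in E}\langle g_t,x_t\rangle\ge\sum_tp_t\langle g_t,x_t\rangle,\qquad\Big\|\sum_{t\in E}g_t-\sum_tp_tg_t\Big\|\le\sqrt{3K}+2 .$$
Hence $\sum_{t\notin E}r_t(u)\le\sum_t(1-p_t)r_t(u)+(\sqrt{3K}+2)\|u\|$. ∎

## 3 Algorithm description, and analysis for adversarial gradients

Divide (5) by $\theta$ and put $w=u/\theta$. Our task is then to bound sums of the concave, 1-Lipschitz functions
$$f_{t,\theta}(w)=\min\{\langle g_t,x_t/\theta-w\rangle,1\},\qquad\theta\in(0,\infty].$$
For fixed $\theta$, we run projected online gradient ascent on a ball of radius $R$ with step size $R/\sqrt T$. The standard analysis [20] shows that its iterates satisfy, on every interval of rounds,
$$\sum_t f_{t,\theta}(w)\le\sum_t f_{t,\theta}(w_t)+3R\sqrt T\quad\text{for all }\|w\|\le R.\tag{6}$$

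The difficulty is the range of $\theta$. Our algorithm keeps an expert for each scale it has approached. It represents all larger scales by a single learner with $\theta=\infty$, and places a *side bet* on that learner's direction.

A reduction from [4] lets us assume $\langle g_t,x_t\rangle\ge-D$. Play the projection $\hat x_t$ of $x_t$ onto the ball of radius $D$, and receive $\hat g_t$. If $\|x_t\|>D$ and $\langle\hat g_t,x_t\rangle<0$, let $g_t$ be the component of $\hat g_t$ orthogonal to $x_t$. Otherwise let $g_t=\hat g_t$. In both cases $\langle g_t,x_t\rangle\ge-D$ and $\langle\hat g_t,\hat x_t-u\rangle\le\langle g_t,x_t-u\rangle$ for $\|u\|\le D$. So (5) transfers to the actual plays.

The parameters are
$$\nu=\frac{\ell^{1/4}}k,\quad M_1=\frac{\sqrt T+\nu T}\zeta,\quad b=\frac k{M_1},\quad B=\max\{1,b\},\quad A=\frac\zeta{16B^2},$$
$$y_t=\zeta^2k^2+\ell(T+1-t),\quad\kappa_t=\min\{k,\sqrt{y_t}\},\quad\lambda_t=\ell/\kappa_t\qquad(t\le T+1),$$
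$$n=\Big\lceil\frac{2\ell}{\ln(1+\zeta)}\Big\rceil,\quad N=6n+2,\quad\theta_j=\frac\varepsilon T(1+\zeta)^j,\quad\Theta_i=\theta_{in}.$$
The ratio $Q=\Theta_{i+1}/\Theta_i$ lies in $[\Gamma^2,2\Gamma^2]$. The sequence $\lambda_t$ is nondecreasing and at most $\ell/(\zeta k)$. We also have
$$b(\sqrt T+\nu T)=\zeta k,\quad B(\sqrt T+\nu T)\le\zeta(k+M_1),\quad B^2\le1+\frac{\zeta^2k^2}T=O(\ell),\quad\frac{\ln N}\nu\le\zeta k.\tag{7}$$

Expert $j\ge1$ has scale $\theta_j$, weight $\pi_{t,j}$ and direction $w_{t,j}$. There is also an *idle* expert, whose inverse scale and direction are always zero. Sums over $j$ include the idle expert, and the weights sum to 1.

**Algorithm 1.** Set $\sigma_1=\kappa_1$ and $w_{1,\infty}=0$, and begin epoch 1.

When epoch $i$ begins, the experts $1\le j\le(i-1)n$ keep their weights. The remaining mass is split evenly among the idle expert and the experts $(i-1)n<j\le(i+2)n$. An expert that receives weight for the first time is *born*, with direction 0.

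In round $t$ of epoch $i$:

1. Set $h_t=\sum_j\pi_{t,j}/\theta_j$ and $a_t=A(e^{\lambda_t\sigma_t}-1)$, and play
$$x_t=\frac1{h_t}\Big(\sum_j\pi_{t,j}w_{t,j}+a_tw_{t,\infty}\Big).$$
2. Observe $g_t$. Set $s_{t,j}=\langle g_t,x_t/\theta_j-w_{t,j}\rangle$, $\hat s_{t,j}=\min\{s_{t,j},1\}$ and $v_t=-\langle g_t,w_{t,\infty}\rangle$.
3. For each born $j\ge1$, update $w_{t,j}$ by gradient ascent on $f_{t,\theta_j}$ with radius $b$. Update $w_{t,\infty}$ by gradient ascent on $f_{t,\infty}$ with radius $B$.
4. Set $m_t=\nu^{-1}\ln\sum_j\pi_{t,j}e^{\nu\hat s_{t,j}}$ and $\pi_{t+1,j}=\pi_{t,j}e^{\nu(\hat s_{t,j}-m_t)}$.
5. With $\pi'_{t,j}=\pi_{t,j}/(h_t\theta_j)$ and $\delta_{t,j}=1-e^{\nu\min\{s_{t,j},0\}}$, set
$$\xi_t=2\nu+\sum_j(\pi_{t,j}+\pi'_{t,j})\delta_{t,j},\qquad z_t=\max\{\min\{v_t,1\}-B\xi_t,\,-1/a_t\},$$
$$\sigma_{t+1}=\min\{\sigma_t+a_tz_t,\ \kappa_{t+1}\}.$$
6. If $\sum_j\pi_{t+1,j}/\theta_j<1/\Theta_{i+1}$, begin epoch $i+1$.

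The first lemma shows that these steps are well defined. The proofs for this section are in Appendix A.

**Lemma 1.** *In every round, $0<\sigma_t\le\kappa_t$ and $0<a_t\le\bar a:=A(\Gamma-1)$. Moreover, $-4B\le z_t\le1$ and $a_tz_t\ge-1$.*

Let $I$ be the least integer with $\Theta_I\ge DT$. Since $\rho\ge T$, we have $I=O(\Lambda/\ell)$. Lemmas 2 and 3 concern rounds in the first $I$ epochs, and Lemma 4 shows that there are no others.

### 3.1 Aggregating the scales

The weights reduce the clipped regrets of all born experts to one sequence $m_t$. Up to a small error, this sequence is bounded by the clipped loss $-a_tz_t$ of the side bet.

**Lemma 2.**

*(a) In epoch $i$ we have $\|x_t\|\le\zeta\Theta_{i+2}/2$.*

*(b) If expert $j$ is born at round $\tau$, then $\sum_{t=\tau}^{t'}(\hat s_{t,j}-m_t)\le3\zeta k$ for every $t'\ge\tau$. On every initial segment of an epoch, $\sum_tm_t\ge-\nu^{-1}\ln N$.*

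*(c) We have $m_t\le-a_tz_t+b\xi_t$ and $\sum_t\xi_t=O(\nu T)$.*

Part (c) needs care because the scores $\hat s_{t,j}$ can be very negative. We bound the second-order error by the weight that such scores destroy, and this quantity telescopes.

### 3.2 Controlling the side bet

The variable $\sigma_t$ is the amount of clipped loss that the learner can still absorb, and the side bet is exponential in it. At full slack the bet is $\bar a$, which is large enough to cross all the scales quickly. Fluctuations of the slack cost about $\lambda_t/2$ per round. When $\kappa_t=k$, these costs sum to the term $T\ell/(2k)$ in (2).

To account for the varying cap, define $F(y)=\sqrt y$ for $y\le k^2$ and $F(y)=(y+k^2)/(2k)$ for $y\ge k^2$. Since $F'(y)=1/(2\min\{k,\sqrt y\})$,
$$\frac{\lambda_t}2\le F(y_t)-F(y_{t+1})\le\frac{\lambda_{t+1}}2.\tag{8}$$
Also $F(y_t)\ge\kappa_t$ and $F(y_1)\le k+M_0$, where $M_0:=(y_1-k^2)_+/(2k)$.

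**Lemma 3.** *If expert $j$ is born at round $\tau$, then for all $t'\ge\tau$ and $\|w\|\le b$,*
$$\sum_{t=\tau}^{t'}f_{t,\theta_j}(w)\le\kappa_\tau+O(\zeta k).\tag{9}$$
*For every $\tau$ and every $\|w\|\le B$,*
$$\sum_{t<\tau}f_{t,\infty}(w)\le H_\tau:=k-\kappa_\tau+M_0+O(\zeta)(k+M_0+M_1).\tag{10}$$

**Lemma 4.** *Epoch $I+1$ never begins.*

### 3.3 Regret guarantee

Each scale is covered by (10) before its birth and by (9) afterwards. The terms $\kappa_\tau$ cancel, and we obtain the certificate.

**Proposition 2.** *Algorithm 1 satisfies (5) with $K=(1+O(\zeta))k$ and $M=(1+O(\zeta))M_0+O(M_1)$.*

**Theorem 1.** *For every $\zeta\in(0,1)$ there is $C_\zeta$ such that, whenever $\Gamma\ge C_\zeta$,*
$$M_\star(k)\le\frac{\big((1+\zeta)T\ln\Gamma-k^2\big)_+}{2k}+C_\zeta\sqrt T.$$

A term of order $\sqrt T$ is necessary when $d>T$ and $k\le T/2$. Indeed, unit gradients orthogonal to $x_t$ and to all previous gradients force $M_\star(k)\ge\sqrt{T-k}-1/\rho$.

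Theorem 1 also applies to exact subgradients of a 1-Lipschitz convex function $f$. With $k=\lfloor2\sqrt{T\ln\ln\rho}\rfloor$ and $T$ large, the average $\bar x$ of the retained plays satisfies
$$f(\bar x)-f(u)=O\big(\|u\|/\sqrt T+\varepsilon/T\big)\quad\text{for all }\|u\|\le D.$$
This bound is free of the double-logarithmic factor in the exact-gradient rate of [2].

## 4 A matching lower bound

**Theorem 2.** *For every $\zeta\in(0,1)$ there is $C_\zeta$ such that, whenever $\Gamma\ge C_\zeta$,*
$$M_\star(k)\ge\frac{(1-\zeta)T\ln\Gamma-k^2}{2k}.$$
*This holds even if $E$ in (3) may depend on $u$.*

The adversary uses one coordinate, so we take $d=1$. It simulates a reference bettor that resembles our side bet, and chooses each gradient so that the learner does no better than the reference. All the reference's losses at a given stake are equal, which limits the value of discarding them.

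Let $k'=(1+3\zeta)k$ and $\ell'=(1-\zeta)\ell$. In this section and Appendix B, define $y_t,\kappa_t,\lambda_t,F$ with $(k',\ell')$ in place of $(k,\ell)$. It suffices to prove the theorem with $O(\zeta)$ in place of $\zeta$. That claim is trivial if $k>2\sqrt{T\ln\Lambda}$, since then $k^2\ge T\ell$. It is also trivial if $y_1<k'^2$. In the remaining case $F_1:=F(y_1)$ satisfies
$$k'\le F_1=O(T\ell/k),\qquad F_1-k\ge\frac{(1-O(\zeta))T\ell-k^2}{2k}.\tag{11}$$

**The adversary.** Start with slack $\sigma_1=\kappa_1$ and stake $\psi_1=\varepsilon$. In round $t$, set $a_t=e^{\lambda_t\sigma_t}$ and reveal $g_t=-z_t$, where
$$z_t=\begin{cases}1&\text{if }x_t\le\psi_ta_t,\\-1/a_t&\text{otherwise.}\end{cases}$$
Then update
$$\sigma_{t+1}=\min\{\sigma_t+a_tz_t,\kappa_{t+1}\},\qquad o_t=\sigma_t+a_tz_t-\sigma_{t+1},\qquad\psi_{t+1}=\psi_t\Big(1+\frac{o_t}{\zeta k}\Big).$$
Let $\tau$ be the first round at which $\sigma_{\tau+1}<1$, or $V:=\sum_{t\le\tau}o_t\ge\zeta k\Lambda/2$, or $\tau=T$. All later gradients are zero. Write $\psi=\psi_{\tau+1}$ and $S=\sum_{t\le\tau}z_t$.

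For $t\le\tau$ we have $1\le\sigma_t\le\kappa_t$. Hence $1\le a_t\le\Gamma^{1-\zeta}$, $|g_t|\le1$ and $\sigma_{t+1}\ge0$. By (4), $o_t\le\Gamma+1\le\zeta k$. Therefore $\varepsilon\le\psi\le\varepsilon e^{\Lambda/2+1}\le D$. Appendix B proves the following two lemmas.

**Lemma 5.** *For $u\in\{0,\psi\}$ and every $E$ with $|E|\le k$,*
$$\sum_{t\notin E}r_t(u)\ge uS+\psi\big(\kappa_{\tau+1}-\sigma_{\tau+1}-(1+\zeta)k\big).$$

**Lemma 6.** *We have $S\ge V/(4\Gamma^{1-\zeta})+F_1-F(y_{\tau+1})-O(\zeta F_1)$.*

*Proof of Theorem 2.* If $\sigma_{\tau+1}<1$ and $\kappa_{\tau+1}=k'$, then Lemma 5 with $u=0$ gives regret at least $\psi(2\zeta k-1)>\varepsilon$. This contradicts (3). Otherwise one of three cases holds.

- $\sigma_{\tau+1}<1$ and $\kappa_{\tau+1}=F(y_{\tau+1})$.
- $\tau=T$, so $F(y_{\tau+1})=\zeta k'$.
- $V\ge\zeta k\Lambda/2$, so $V/(4\Gamma^{1-\zeta})\ge\zeta\Gamma^\zeta T/(8k)\ge F_1$ by (11).

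In each case Lemma 6 gives $S+\kappa_{\tau+1}-\sigma_{\tau+1}\ge(1-O(\zeta))F_1$. Lemma 5 with $u=\psi\ge\varepsilon$ now forces $M\ge F_1-k-O(\zeta F_1)$, and (11) completes the proof. ∎

## 5 Discarding with stochastic gradients

Theorem 1 applies to every realized sequence of bounded stochastic gradients. However, $E$ depends on the noise, so the usual martingale argument does not transfer the bound to the population objective. The next result shows that no such transfer is possible. It uses noisy binary search instances, as in [3], and is proved in Appendix C.

**Theorem 3.** *Let $J$ be an integer with $8\le J\le T$ and $J^J\le\rho$, and let $k\le T/8$. For every algorithm making $T$ queries there are an objective $f(x)=\gamma|x-x_\star|$ with $x_\star\in[1,\rho]$, and an unbiased subgradient oracle with values in $\{-1,1\}$, such that with probability at least $1/3$,*
$$\min_{|E|\le k}\sum_{t\notin E}\big(f(x_t)-f(x_\star)\big)\ge\frac{x_\star T}{28\sqrt{\lceil k+T/J\rceil}}.$$

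For large $\rho$ we may take $J=\Theta(\ln\rho/\ln\ln\rho)$. A bound of $x_\star\sqrt T\,\mathrm{poly}(\ln\ln\rho)$ therefore requires $k\ge T/\mathrm{poly}(\ln\ln\rho)$.

For $k\ge T/J$ the theorem is tight up to double-logarithmic factors. One can run the tuner of [2] with budget $k$, discard those rounds, and query its output in all remaining rounds.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We use induction on $t$. If $0<\sigma_t\le\kappa_t$, then $0<a_t\le\bar a$. Both $\pi_t$ and $\pi'_t$ are probability vectors, so $0\le\xi_t\le3$. Together with $|v_t|\le B$, this gives the bounds on $z_t$.

It remains to show $\sigma_t+a_tz_t>0$. If $\sigma_t>1$, this follows from $a_tz_t\ge-1$. Otherwise $a_t\le2A\lambda_t\sigma_t$, so $a_t|z_t|\le8AB\lambda_t\sigma_t<\sigma_t$. ∎

### A.2 Proof of Lemma 2

When epoch $i>1$ begins, the experts that keep their weights contribute less than $1/\Theta_i$ to $h_t$. Their total weight is thus at most $\Theta_{i-1}/\Theta_i\le1/2$. Consequently, in every epoch, each reset weight is at least $1/N$, and at the start of epoch $i$,
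$$\frac1{\Theta_{i+1}}\le\frac1{N\Theta_i}\le h_t\le\frac2{\Theta_{i-1}}.$$
By step 6, $h_t\ge1/\Theta_{i+1}$ in every round of the epoch.

**(a)** We have $h_t\|x_t\|\le b+a_tB\le2\Gamma B$. The claim follows from $Q\ge\Gamma^2$ and (7).

**(b)** Expert $j$ is reset at most three times, counting its birth. Between resets its weight starts at $1/N$ or more, is multiplied by $e^{\nu(\hat s_{t,j}-m_t)}$ in each round, and never exceeds 1. Each stretch therefore contributes at most $\nu^{-1}\ln N\le\zeta k$. The same argument for the idle expert, whose score is zero, gives the second claim.

**(c)** We drop the index $t$ where possible. For every expert,
$$e^{\nu\hat s_j}\le1+\nu s_j+\nu|s_j|(\nu+\delta_j).$$
For $s_j\ge0$ this follows from $e^x\le1+x+x^2$ on $[0,1]$. For $s_j<0$ it follows from $e^{-x}-1+x\le x(1-e^{-x})$ for $x\ge0$.

The choice of $x_t$ gives $\sum_j\pi_js_j=-av$. Using $|s_j|\le\|x\|/\theta_j+b$ and $\nu m\le e^{\nu m}-1$, we obtain
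$$m\le-av+h\|x\|\Big(\nu+\sum_j\pi'_j\delta_j\Big)+b\Big(\nu+\sum_j\pi_j\delta_j\Big)\le-a(v-B\xi)+b\xi.$$
Since also $m\le1$, it follows that $m\le-az+b\xi$.

To bound $\sum_t\xi_t$, note that $\delta_j\le e^\nu-e^{\nu\hat s_j}$. Hence every probability vector $q$ satisfies
$$\sum_jq_j\delta_j\le2\nu-\ln\sum_jq_je^{\nu\hat s_j}.$$
Apply this to $\pi$ and $\pi'$. In every round of an epoch except its last, we get
$$\xi_t\le6\nu-2\nu m_t+\ln(h_t/h_{t+1}).$$
By (b) and the bounds on $h_t$, an epoch of length $T'$ contributes at most
$$6\nu T'+2\ln N+\ln(2Q^2)+3=6\nu T'+O(\ell).$$
The total is $6\nu T+O(\Lambda)$, which is $O(\nu T)$ by (4). ∎

### A.3 Proof of Lemma 3

Since $-a_tz_t\le\sigma_t-\sigma_{t+1}$, Lemma 2(c) and (7) give, on every interval,
$$\sum_{t=\tau}^{t'}m_t\le\kappa_\tau+O(\zeta k).\tag{12}$$
Combining this with (6) and Lemma 2(b) proves (9).

For (10), we have $\min\{v_t,1\}\le z_t+B\xi_t$. By (6), (7) and Lemma 2(c), on every interval and for every $\|w\|\le B$,
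$$\sum_tf_{t,\infty}(w)\le\sum_tz_t+O(\zeta)(k+M_1).\tag{13}$$
It remains to bound $\sum_{t<\tau}z_t$.

**One round.** Let $\alpha_t(s)=A(e^{\lambda_ts}-1)$ and $G_t(\sigma)=\int_\sigma^\infty ds/\alpha_t(s)$. Then $G_{t+1}\le G_t$, $G_t'(\sigma_t)=-1/a_t$ and $G_t''=\lambda_t(\alpha_t+A)/\alpha_t^2$. For $s$ between $\sigma_t$ and $\sigma_t+a_tz_t$,
$$\frac{|\alpha_t(s)-a_t|}{a_t}\le2\lambda_t(a_t+A)|z_t|=O\Big(\frac{\ell\,\Gamma B}{\zeta k}\Big),$$
which tends to zero by (4). Taylor's theorem therefore gives
$$z_t\le G_t(\sigma_t)-G_t(\sigma_t+a_tz_t)+(1+\zeta)\frac{\lambda_t}2(a_t+A)z_t^2.$$
By Lemma 1, $Az_t^2\le\zeta$ and $(1-z_t)(1+a_tz_t)\ge0$. The latter says $a_tz_t^2\le1+(a_t-1)z_t$.

Let $o_t=\sigma_t+a_tz_t-\sigma_{t+1}\ge0$. Since $\alpha_{t+1}\ge\bar a$ above $\kappa_{t+1}$,
$$G_{t+1}(\sigma_{t+1})\le G_t(\sigma_t+a_tz_t)+o_t/\bar a.$$
Summing over $t<\tau$ gives
$$\sum_{t<\tau}z_t\le G_1(\sigma_1)+\frac{\sum_{t<\tau}o_t}{\bar a}+(1+\zeta)^2\sum_{t<\tau}\frac{\lambda_t}2+\frac{1+\zeta}2\sum_{t<\tau}\lambda_t(a_t-1)z_t.\tag{14}$$

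**The first two terms.** We have $G_1(\sigma_1)\le1/(\lambda_1\bar a)\le k/\bar a$. By Lemma 2(b) and (c),
$$\sum_{t<\tau}o_t\le k+\sum_{t<\tau}(b\xi_t-m_t)=O(k\Lambda).$$
So these two terms total
$$O\Big(\frac{k\Lambda}{\bar a}\Big)=O\Big(\frac{B^2T}{\zeta k}\Big)=O\Big(\frac T{\zeta k}+\zeta k\Big)=O(\zeta)(k+M_1),$$
where we used (7) and $T/(\zeta k)\le\nu T\le\zeta M_1$.

**The third term.** By (8), $\sum_{t<\tau}\lambda_t/2\le F(y_1)-F(y_\tau)\le k+M_0-\kappa_\tau$.

**The last term.** On every interval, $\sum_ta_tz_t\le k+\sum_to_t=O(k\Lambda)$. Also $-\sum_tz_t\le O(\zeta)(k+M_1)$, by (13) with $w=0$. The sequence $\lambda_t$ is nondecreasing and at most $\ell/(\zeta k)\le1$. Summation by parts therefore bounds the last term by
$$O(\ell\Lambda/\zeta)+O(\zeta)(k+M_1).$$
Finally, $\ell\Lambda/\zeta\le\sqrt T\le\zeta M_1$ by (4). Substituting into (14) and then (13) proves (10). ∎

### A.4 Proof of Lemma 4

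Consider expert $j=In$ on an initial segment of epoch $I$. Its scale is at least $DT$, so $f_{t,\theta_j}(0)\ge-1/T$. By (6) and (7), $\sum_t\hat s_{t,j}\ge-1-3\zeta k$. By (12), $\sum_tm_t\le2k$. The weight of this expert thus stays at least
$$e^{-O(\nu k)}/N=e^{-O(\ell^{1/4})}/N\ge1/Q.$$
It alone contributes at least $1/\Theta_{I+1}$ to the sum in step 6. ∎

### A.5 Proof of Proposition 2

We first bound the learner's total loss in epoch $i$. Some expert $j'$ has $\theta_{j'}\in[\zeta\Theta_{i+2}/2,\zeta\Theta_{i+2}]$. This scale exceeds $\Theta_{i+1}$, so the expert is born when epoch $i$ begins. By Lemma 2(a), $f_{t,\theta_{j'}}(0)=\langle g_t,x_t\rangle/\theta_{j'}$ throughout the epoch. Thus (9) gives
$$\sum_{t\text{ in epoch }i}\langle g_t,x_t\rangle\le O(\zeta k)\,\Theta_{i+2}.\tag{15}$$

Now fix $j\ge1$ and $w$ with $\beta:=\|w\|\le b$. Let $\tau$ be the round at which $j$ is born, or $T+1$ if it is never born. Every epoch $i$ preceding $\tau$ has $\Theta_{i+2}<\theta_j$. Hence $\|x_t\|\le\zeta\theta_j$ for $t<\tau$, and
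$$f_{t,\theta_j}(w)\le\frac{\langle g_t,x_t\rangle}{\theta_j}+\min\{-\langle g_t,w\rangle,1+\zeta\}.$$
By (15) and the geometric growth of $\Theta_i$, the first terms sum to at most $O(\zeta k)$ over $t<\tau$.

The second term is zero if $w=0$. Otherwise it equals $\beta'f_{t,\infty}(w/\beta')$, where $\beta'=\min\{\beta,1+\zeta\}$ and $\|w/\beta'\|\le B$. Using (10) before $\tau$ and (9) from $\tau$ on,
$$\sum_{t\le T}f_{t,\theta_j}(w)\le\kappa_\tau+\beta'H_\tau+O(\zeta k)\le(1+O(\zeta))k+\beta\big[(1+O(\zeta))M_0+O(\zeta M_1)\big].\tag{16}$$

Given $u$ and $\theta\ge0$, choose the least $j\ge1$ with $\theta_j\ge\max\{\theta,\|u\|/b\}$. Then
$$\theta_j\le(1+\zeta)\Big(\theta+\frac{\|u\|}b+\frac\varepsilon T\Big),\qquad\min\{r_t(u),\theta\}\le\theta_jf_{t,\theta_j}(u/\theta_j).$$
Apply (16) with $w=u/\theta_j$ and multiply by $\theta_j$. Since $k/b=M_1$ and $k=o(T)$, this gives (5). ∎

### A.6 Proof of Theorem 1

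At $k=\lfloor2\sqrt{T\ln\Lambda}\rfloor$ we have $\ln\Gamma=(1+o(1))\ln\Lambda$, so the positive part in the theorem vanishes. As $M_\star$ is nonincreasing, it suffices to treat $k\le2\sqrt{T\ln\Lambda}$.

Run Algorithm 1 with $\lfloor k/(1+c\zeta)\rfloor$ in place of $k$, where $c$ is a large absolute constant. By Propositions 1 and 2, at most $k$ discards give (3) with
$$M\le(1+O(\zeta))\frac{\big(T\ell-(1-O(\zeta))k^2\big)_+}{2k}+O\Big(\frac{\sqrt T}\zeta+\frac{T\ell^{1/4}}{\zeta k}\Big).$$
The first term vanishes unless $k^2\le2T\ell$, so it is at most $((1+O(\zeta))T\ell-k^2)_+/(2k)$.

If $k^2\ge T\sqrt\ell$, then $T\ell^{1/4}/(\zeta k)\le\sqrt T/\zeta$. Otherwise $k^2\le T\ell$, and $T\ell^{1/4}/(\zeta k)\le\zeta T\ell/k$ is absorbed into the first term. Rescaling $\zeta$ finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

The choice of $z_t$ ensures $r_t(u)\ge r^*_t:=z_t(u-\psi_ta_t)$ for $t\le\tau$. For $u\in\{0,\psi\}$, both possible values of $z_t$ give $r^*_t\le\psi$. Therefore
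$$\sum_{t\notin E}r_t(u)\ge\sum_{t\le\tau}r_t^*-k\psi=uS+\sum_{t\le\tau}\psi_t(\sigma_t-\sigma_{t+1})-\sum_{t\le\tau}\psi_to_t-k\psi.$$
The stake update gives $\sum_t\psi_to_t\le\zeta k\psi$. The stake increases only when $\sigma_{t+1}=\kappa_{t+1}\ge\kappa_{\tau+1}$, so
$$\sum_{t\le\tau}\psi_t(\sigma_t-\sigma_{t+1})=\psi_1\sigma_1+\sum_{t\le\tau}(\psi_{t+1}-\psi_t)\sigma_{t+1}-\psi\sigma_{\tau+1}\ge\psi(\kappa_{\tau+1}-\sigma_{\tau+1}).$$
Combining these bounds proves the lemma. ∎

### B.2 Proof of Lemma 6

Let $G_t(\sigma)=e^{-\lambda_t\sigma}/\lambda_t$. By (4), $\lambda_{t+1}(\Gamma+1)\le\zeta$. In particular $|\lambda_ta_tz_t|\le\zeta$, so Taylor's theorem gives
$$z_t\ge G_t(\sigma_t)-G_t(\sigma_t+a_tz_t)+(1-\zeta)\frac{\lambda_t}2a_tz_t^2.$$
For $\sigma\ge0$, the derivative of $e^{-\lambda\sigma}/\lambda$ with respect to $1/\lambda$ is $(1+\lambda\sigma)e^{-\lambda\sigma}\le1$. Moreover, $-G_{t+1}'\ge1/(2\Gamma^{1-\zeta})$ on $[\kappa_{t+1},\kappa_{t+1}+o_t]$. Hence
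$$G_t(\sigma_t+a_tz_t)\le G_{t+1}(\sigma_{t+1})+\frac1{\lambda_t}-\frac1{\lambda_{t+1}}-\frac{o_t}{2\Gamma^{1-\zeta}}.$$
Sum these inequalities and use $0\le G_t(\sigma_t)\le1/\lambda_t$. For every $t'\le\tau$,
$$\frac1{\lambda_1}+\sum_{t\le t'}z_t\ge\frac{\sum_{t\le t'}o_t}{2\Gamma^{1-\zeta}}+(1-\zeta)\sum_{t\le t'}\frac{\lambda_t}2a_tz_t^2\ge0.\tag{17}$$

Since $z_t\in\{1,-1/a_t\}$, we have $a_tz_t^2=1+(a_t-1)z_t$. On every interval ending at $\tau$ we have $\sum_ta_tz_t\ge-k'$, and (17) gives $\sum_tz_t\le S+1/\lambda_1$. Summation by parts, with $\lambda_t\le\zeta$, yields
$$\sum_{t\le\tau}\lambda_t(a_t-1)z_t\ge-\zeta\big(k'+S+1/\lambda_1\big).$$
By (8), $\sum_{t\le\tau}\lambda_t/2\ge F_1-F(y_{\tau+1})-1$. Substituting both bounds into (17) gives
$$(1+\zeta)\Big(S+\frac1{\lambda_1}\Big)\ge\frac V{2\Gamma^{1-\zeta}}+(1-\zeta)\big(F_1-F(y_{\tau+1})-1\big)-\zeta k'.$$
The lemma follows because $1/\lambda_1=k'/\ell'\le\zeta F_1$. ∎

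## C Proof of Theorem 3

Let $m=\lceil k+T/J\rceil\le3T/8$ and $\gamma=1/(7\sqrt m)$. For $i=0,\dots,J$, instance $i$ has $x_\star=J^i$. Its oracle returns a sign with mean $-\gamma$ when $x<J^i$ and mean $\gamma$ otherwise. Let $\mathbb P_i$ be the law of the interaction. Call a run *good* if the minimum in the theorem is below $\gamma x_\star T/4$.

Choose $i\le J-2$ so that, under $\mathbb P_J$, the expected number of queries in $[J^i,J^{i+1})$ is at most $T/(J-1)\le2m$. Let $\mathcal A$ be the event that at least $m$ queries are $J^{i+1}$ or larger.

A good run on instance $J$ retains fewer than $T/2$ queries below $J^J/2$. At least $T/2-k\ge m$ queries are then $J^J/2$ or larger, so $\mathcal A$ occurs. A good run on instance $i$ retains fewer than $T/(4(J-1))\le T/J$ queries that are $J^{i+1}$ or larger, so $\mathcal A$ does not occur.

Stop the interaction at the $m$-th query that is $J^{i+1}$ or larger, or at round $T$ if there is none. The stopped transcript determines $\mathcal A$. Under $\mathbb P_J$ it contains, in expectation, at most $3m$ queries at which the two oracles differ. Each contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to the KL divergence, for a total of at most $9/49$. Pinsker's inequality gives
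$$\mathbb P_J(\mathcal A)-\mathbb P_i(\mathcal A)\le\sqrt{9/98}<1/3.$$
Hence on one of the two instances the run fails to be good with probability at least $1/3$. ∎
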